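# Sparsity Penalties and Joint Infinite Divisibility

Claude

*Autonomous unpublished manuscript*

***Abstract*—A penalty $J$ on $\mathbb R^n$ can be the negative log-density of $n$ linear measurements of an innovation-driven process only if $\mathrm e^{-J}$ is proportional to an infinitely divisible density. We study this constraint for penalties that are even, continuous, positive away from the origin, and homogeneous of order $0<\alpha<2$. This family contains all norms. We prove that such a penalty must split, in suitable linear coordinates, into a sum over disjoint groups of variables, and we represent each term explicitly by a measure on a sphere. The obstruction is local: it applies whenever a symmetric infinitely divisible law has density proportional to $\mathrm e^{-J}$ near the origin. The local statement has a converse when the representing measures have smooth, strictly positive densities. It follows that a polyhedral norm defines an infinitely divisible prior if and only if it is the $\ell_1$ norm in some basis. Total variation on a graph with a cycle, the overlapping group lasso, and the nuclear norm are excluded, and no symmetric modification of their tails can restore infinite divisibility.**

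***Index Terms*—Group sparsity, infinite divisibility, MAP estimation, sparse stochastic process, stable law, total variation.**

## I. Introduction

Variational methods recover a signal by minimizing a data term plus a penalty $J$. They are maximum a posteriori (MAP) estimators when the probability density function (pdf) of the signal is proportional to $\mathrm e^{-J}$. Penalties that produce exactly sparse solutions are singular at the origin. Prominent examples are the $\ell_1$ norm, the group lasso [2], and total variation (TV) [3].

If the signal is obtained by discretizing a continuous-domain innovation model, then its prior cannot be chosen freely. Amini and Unser [1] showed that every linear measurement of such a model is infinitely divisible (id), and they proposed this property as a criterion for selecting variational techniques. The criterion can be applied at two levels.

1) Require each coefficient to have an id law.
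2) Require the vector of coefficients to have an id law.

The model imposes both conditions. This paper studies the second.

### A. Motivation

For power penalties, the scalar condition is well understood. A pdf proportional to $\mathrm e^{-|x|^\alpha}$ is id exactly when $0<\alpha\le1$ or $\alpha=2$; see [4]. The exclusion of $1<\alpha<2$ is an instance of the decay gap discussed in [1]. Bostan *et al.* [5] derive MAP estimators from id marginals by treating the discrete innovations as independent, and they relate the Laplace potential to TV. Hosseini [6] studies the well-posedness of inverse problems with id priors.

These results do not say which interactions between variables are possible. In particular, the decay gap does not distinguish between norms, since all of them give exponential tails. Yet the choice of norm determines which structures an estimator favors. It is therefore natural to ask whether the TV prior of an image, or an $\ell_1$ prior built on a redundant transform, can be the exact law of a discretized sparse process.

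### B. Contribution

We answer this question through a structure theorem. Theorem 1 concerns even, continuous penalties that are positive away from the origin and homogeneous of order $0<\alpha<2$. If a symmetric id law has density $\mathrm e^{-J}$ near the origin, up to a smooth positive factor, then $J$ is a sum of *blocks* acting on disjoint groups of linear coordinates. Each block is described by a positive measure on a sphere. Conversely, such a law exists whenever these measures have smooth, strictly positive densities.

For norms, each block is differentiable except at its own origin (Corollary 1). The only singularities compatible with infinite divisibility are thus those of non-overlapping group sparsity. Theorem 3 gives a necessary and sufficient local condition for analysis penalties whose potentials have a common order at zero.

The proof uses the fact that both $J$ and the negative logarithm of the Fourier transform of $\mathrm e^{-J}$ must have Lévy-Khinchine representations. Examples of such dual pairs were studied by Jacob *et al.* [7]. Here the Fourier transform is a multivariate stable pdf. The idea that its decay in a given direction reflects the number of large jumps needed to get there is known; see Watanabe [8]. The representation of our blocks is the notion of embedding in $L_0$ due to Kalton *et al.* [9]. The new step is to compare the decay rates on different subspaces with the additivity of the Lévy measure of the prior. To our knowledge, this splitting phenomenon has not been observed before.

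### C. Outline

Section II states the main theorem and turns its hypothesis into a Fourier-domain comparison. Section III proves the theorem. Section IV applies it to variational methods. The longer proofs are given in the appendices.

## II. Stochastic Framework

We write $\|\cdot\|$ for the Euclidean norm, $B(\xi,r)$ for a closed ball, and $P_D$ for the orthogonal projection onto a subspace $D$. Smooth means $C^\infty$. The relation $a\lesssim b$ means $a\le Cb$ with a constant independent of the running variables, and $a\asymp b$ means that both directions hold. We set $\kappa_L(\xi)=(1+\|\xi\|)^{-L}$.

### A. Admissible Penalties

In the model of [1], measurements have the form $X_k=\langle w,\varphi_k\rangle$, where $w$ is an innovation process with Lévy exponent $f$. Their joint characteristic function is
$$\exp\Big(\int f\Big(\sum_{k}\xi_k\varphi_k(\tau)\Big)\mathrm d\tau\Big).$$
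Since $f/m$ is a Lévy exponent for every positive integer $m$, the vector $(X_1,\dots,X_n)$ is id.

A symmetric id law on $\mathbb R^n$ has characteristic function $\Phi=\mathrm e^{-\Psi}$, where
$$\Psi(\xi)=\tfrac12\xi^{T}\Sigma\xi+\int\big(1-\cos\langle\xi,x\rangle\big)\,\mathrm dV(x).\tag{1}$$
Here $\Sigma$ is positive semidefinite and $V$ is an even Lévy measure with no mass at the origin. Both are unique [10]. We call a function of the form (1) an *exponent*. The square root of an exponent is subadditive, and a continuous pointwise limit of exponents is an exponent.

**Definition 1.** *An even continuous function $U$ is admissible if $\mathrm e^{-U}$ is proportional to an id pdf. It is locally admissible if the restriction of some symmetric id law to a neighborhood of the origin has density $g\,\mathrm e^{-U}$, with $g$ smooth and positive.*

Admissibility implies local admissibility. Both are invariant under invertible linear changes of coordinates.

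### B. Blocks

Fix $0<\alpha<2$. A *penalty of order $\alpha$* is a continuous function $J$ such that $J(tx)=|t|^\alpha J(x)$ for real $t$, and $J(x)>0$ for $x\ne0$.

**Definition 2.** *A penalty $J$ of order $\alpha$ on $\mathbb R^d$ is a block if*
$$J(x)=\int\big(1-\cos\langle a,x\rangle\big)\lambda(a)\,\mathrm da,\qquad 
\lambda(a)=c\,\exp\Big(-\int_{S^{d-1}}\log|\langle\theta,a\rangle|\,\mathrm d\sigma(\theta)\Big),\tag{2}$$
*where $c>0$ and $\sigma$ is an even positive measure of mass $d+\alpha$. The block is strict if $\sigma$ has a smooth, strictly positive density.*

For $d=1$, every block has the form $c|x|^\alpha$ and is regarded as strict. In any dimension, a uniform $\sigma$ gives the strict blocks $c\|x\|^\alpha$.

**Theorem 1.** *Let $J$ be a penalty of order $\alpha\in(0,2)$ on $\mathbb R^n$.*

1) *If $J$ is locally admissible, then there are linear coordinates $x=(x_1,\dots,x_k)\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_k}$ and blocks $J_i$ such that*
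$$J(x)=J_1(x_1)+\dots+J_k(x_k).\tag{3}$$
2) *If (3) holds with strict blocks, then $J$ is locally admissible.*
3) *$J$ is admissible if and only if (3) holds with admissible blocks.*

### C. The Dual Stable Law

We first record a property of slowly growing exponents.

**Lemma 1.** *If $\Psi(\xi)\lesssim\log(2+\|\xi\|)$, then $\Sigma=0$ and*
$$\int\min(1,R\|x\|)\,\mathrm dV(x)\lesssim\log(2+R),\qquad 
|\Psi(\xi+\eta)-\Psi(\xi)|\lesssim\log(2+\|\eta\|).\tag{4}$$

*Proof.* The growth condition rules out the quadratic term. Averaging (1) over a centered Gaussian vector of covariance $R^2I$ gives $V(\|x\|>1/R)\lesssim\log(2+R)$. The first integral in (4) equals $\int_0^1V(\|x\|>t/R)\,\mathrm dt$, which proves the first bound. The second follows from $|\cos(s+t)-\cos s|\le\min(2,|t|)$. □

Suppose now that a penalty $J$ of order $\alpha$ is itself an exponent. By uniqueness in (1),
$$J(x)=\int\big(1-\cos\langle a,x\rangle\big)\,\mathrm dM(a),\qquad M(RA)=R^{-\alpha}M(A).$$
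In polar coordinates, $M$ is the product of $r^{-1-\alpha}\mathrm dr$ with a finite even measure on the sphere whose support spans $\mathbb R^n$.

Let $q_t$ be the stable pdf with characteristic function $\mathrm e^{-tJ}$, and write $q=q_1$. Let $M_T$ be the restriction of $M$ to $\|a\|>T$. Separating small and large jumps gives
$$q=\mathrm e^{-M_1(\mathbb R^n)}\sum_{k\ge0}\frac1{k!}\,q^0*M_1^{*k}.\tag{5}$$
The small-jump pdf $q^0$ is a Schwartz function, because all derivatives of its characteristic function are bounded by polynomials times $\mathrm e^{-J}$. That characteristic function is positive, so $q^0(0)>0$.

For a subspace $F$, let $q_t^F$ be the marginal of $q_t$ on $F$. It is the stable pdf associated with $J|_F$.

**Lemma 2.** *The following statements hold.*

1) *$q\gtrsim\kappa_{L_0}$ for some $L_0$, and $q\lesssim q*\kappa_L$ for every $L>n$.*
2) *$\int\min(1,\|\xi\|^2/R^2)\,q_2(\xi)\,\mathrm d\xi\lesssim R^{-\alpha}$.*
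3) *Let $E$ be a subspace of dimension $d$ and let $F=E^\perp$. Suppose that $M$ has a density $\lambda$, with respect to Lebesgue measure on $E$, on a compact set $K\subset E\setminus\{0\}$. Then, for every ball $B\subset F$, as $R\to\infty$,*
$$R^{d+\alpha}q_t(R\xi+\eta)\longrightarrow t\,\lambda(\xi)\,q_t^F(\eta)\quad\text{in }L_1(K\times B).\tag{6}$$
*If $F=\{0\}$, the variable $\eta$ and the factor $q_t^F$ are omitted.*

The proof is given in Appendix A.

### D. Localization

**Definition 3.** *A pair of exponents $(J,\Psi)$ is compatible if $J$ is a penalty of order $\alpha$ and*
$$q_1\lesssim\mathrm e^{-\Psi}\lesssim q_2.\tag{7}$$

By Lemmas 1 and 2, the bounds (4) hold for every compatible pair.

**Proposition 1.** *Let $J$ be a penalty of order $\alpha$.*

1) *If $J$ is locally admissible, then it is an exponent.*
2) *Suppose that $J$ is an exponent and that $u$ is even, continuous, and integrable, with $\hat u\asymp q$. Suppose that a symmetric id law with exponent $\Psi$ has density $gu$ near the origin, with $g$ smooth and positive. Then $(J,\Psi)$ is compatible.*

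*Proof.* Let $\chi$ be an even smooth function with compact support in the given neighborhood, such that $\chi\ge0$, $\chi(0)=1$, and $\hat\chi\ge0$. The autocorrelation of a bump function will do. By symmetry, $g$ is even near the origin.

For the first claim, put $h=\chi g\,\mathrm e^{-J}$. Its Fourier transform is a positive multiple of $\Phi*\hat\chi\ge0$, so $h/h(0)$ is a real characteristic function. The functions $\varepsilon^{-\alpha}(1-h(\varepsilon x)/h(0))$ are therefore exponents. They converge to $J(x)$, since $\chi g=g(0)+\mathcal O(\|x\|^2)$ and $\alpha<2$.

For the second claim, multiply the id law by $\chi$ and by $\chi/g$, and take Fourier transforms. For every $L>n$, this gives
$$\Phi*\hat\chi\lesssim q*\kappa_L,\qquad q*\hat\chi\lesssim\Phi*\kappa_L.\tag{8}$$
Choose $L>n+2L_0$. By Lemma 2, $\Phi*\kappa_L\gtrsim\kappa_{L_0}$. In $\int\Phi(\xi-\eta)\kappa_L(\eta)\,\mathrm d\eta$, the region $\|\eta\|>\|\xi\|^{1/2}$ contributes only $o(\kappa_{L_0}(\xi))$. Thus, for large $\xi$, there is an $\eta$ with $\|\eta\|\le\|\xi\|^{1/2}$ and $\Psi(\xi-\eta)\lesssim\log\|\xi\|$.

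By subadditivity, $m(R)=\sup_{B(0,R)}\sqrt\Psi$ satisfies
$$m(R)\le C\sqrt{\log R}+m(\sqrt R),\qquad R\ge2.$$
Iteration yields $m(R)\lesssim\sqrt{\log R}$, so Lemma 1 applies. It gives $\Phi\asymp\Phi*\hat\chi\asymp\Phi*\kappa_L$ for all sufficiently large $L$. Finally, (8) and Lemma 2 show that
$$\Phi\lesssim q*\kappa_L\lesssim q*q=q_2,$$
$$q\lesssim q*\kappa_L\lesssim q*\hat\chi*\kappa_L\lesssim\Phi*\kappa_L*\kappa_L\lesssim\Phi.$$
□

Taking $u=\mathrm e^{-J}$, we see that every locally admissible penalty belongs to a compatible pair.

## III. Splitting of the Penalty

In Sections III-A to III-D, $(J,\Psi)$ is a compatible pair. Recall that $M$ is the Lévy measure of $J$, while $V$ is that of $\Psi$.

### A. Components and Costs

There is a unique countable decomposition $M=\sum_EM_E$ in which each $M_E\neq0$ is carried by a subspace $E$ and gives no mass to any proper subspace of $E$. To obtain it, remove the lines of positive mass, then the planes of positive remaining mass, and so on. We call these subspaces the *components* of $J$.

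For a subspace $F$, the Lévy measure of $J|_F$ is the image of $M$ under $P_F$, with the origin removed. The image of $M_E$ gives no mass to proper subspaces of $P_FE$. Hence, the components of $J|_F$ are the nonzero spaces $P_FE$.

For subspaces $D$ and $G$, define
$$\Gamma_D(R;G)=\int_G\big(1-\mathrm e^{-R^2\|P_Dx\|^2/2}\big)\,\mathrm dV(x).$$
We call $\Gamma_D(R)=\Gamma_D(R;\mathbb R^n)$ the *cost* of $D$. If $Z$ is a standard Gaussian vector in $D$, then $\Gamma_D(R)=\mathbb E\{\Psi(RZ)\}$. The cost thus measures both the decay of $\Phi$ along $D$ and the number of jumps whose projection onto $D$ exceeds $1/R$.

**Lemma 3.** *For every subspace $D\ne\{0\}$ and $R\ge1$,*
$$\Gamma_D(R)\ge(\dim D+\alpha)\log R-\mathcal O(1).$$

*Proof.* By (4), $\Phi(\xi)\lesssim\Phi(\xi+\eta)$ for $\eta$ in the unit ball of $D^\perp$. Integrating over such $\eta$ and using (7) and Lemma 2, we obtain
$$\int_D\min(1,\|\xi\|^2/R^2)\,\Phi(\xi)\,\mathrm d\xi\lesssim R^{-\alpha}.\tag{9}$$
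Therefore, $\mathbb E\{\|Z\|^2\Phi(RZ)\}\lesssim R^{-\dim D-\alpha}$. The claim follows from Jensen's inequality, since $\log\|Z\|$ is integrable. □

### B. Upper Bounds on the Cost

Large jumps of the stable law give lower bounds on $\Phi$. For each fixed $k$, we have
$$\Phi(\xi)\gtrsim(2+\rho)^{-C}\,M_1^{*k}\big(B(\xi,\rho)\big),\qquad \xi\in\mathbb R^n,\ \rho>0.\tag{10}$$
Indeed, by (5), the integral of $q$ over $B(\xi,\rho+1)$ is at least a constant times $M_1^{*k}(B(\xi,\rho))$. By (7) and (4), it is at most a constant times $(2+\rho)^C\Phi(\xi)$.

This inequality rules out singular measures within a component.

**Proposition 2.** *For every component $E$, the measure $M_E$ is absolutely continuous with respect to Lebesgue measure on $E$. Moreover, along some sequence $R_j\to\infty$,*
$$\Gamma_E(R_j)\le(\dim E+\alpha)\log R_j+\mathcal O(1).$$

The proof is given in Appendix B.

**Lemma 4.** *If $W$ is the sum of $k$ components, then*
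$$\Gamma_W(R)\le\big(\dim W+k\alpha+o(1)\big)\log R\qquad(R\to\infty).$$

*Proof.* Let $d=\dim W$. Restrict the $k$ measures $M_E$ to $\|a\|>1$ and convolve them. By Proposition 2, the result is a nonzero absolutely continuous measure on $W$. It dominates a positive multiple of Lebesgue measure on some compact set $K\subset W$ of positive measure. By homogeneity, for $R\ge1$, the measure $M_1^{*k}$ dominates $cR^{-d-k\alpha}$ times Lebesgue measure on $RK$.

The density theorem and Egorov's theorem provide a set $K'\subset K$ of positive measure such that the $d$-dimensional volume of $RK\cap B(R\xi,1)$ is bounded below, uniformly for $\xi\in K'$ and large $R$. By (10),
$$\Psi(R\xi)\le(d+k\alpha)\log R+\mathcal O(1),\qquad\xi\in K'.$$

Let $Y$ be uniform on $K'$. On $W$, the function $h(y)=1-\mathbb E\{\cos\langle Y,y\rangle\}$ is continuous and positive away from zero. It is at least $c\|y\|^2$ near zero, and it tends to $1$ at infinity. Given $\varepsilon\in(0,1)$, there is consequently a $\delta>0$ such that $h(y)\ge(1-\varepsilon)(1-\mathrm e^{-\delta^2\|y\|^2/2})$ on $W$. This yields
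$$(1-\varepsilon)\,\Gamma_W(\delta R)\le\mathbb E\{\Psi(RY)\}\le(d+k\alpha)\log R+\mathcal O(1).$$
Since $\varepsilon$ is arbitrary, the claim follows. □

### C. Restriction to Subspaces

We next show that a component of $J$ forces $V$ to place mass exactly on its orthogonal complement. For a subspace $F$, let $\Psi_F$ be the exponent on $F$ with Lévy measure $V|_F$ and no quadratic term.

**Proposition 3.** *If $E$ is a component and $F=E^\perp\ne\{0\}$, then $(J|_F,\Psi_F)$ is compatible.*

*Proof.* Let $\lambda$ be the density of $M_E$. Choose a compact set $K\subset E\setminus\{0\}$ of positive measure on which $\lambda>0$, avoiding the countably many components strictly contained in $E$. Then $M=M_E$ on $K$.

Let $Y$ be uniform on $K$. For $\eta,\eta'\in F$,
$$\mathbb E\{\Psi(RY+\eta)-\Psi(RY+\eta')\}
=\Re\int\mathbb E\{\mathrm e^{\mathrm jR\langle Y,x\rangle}\}\big(\mathrm e^{\mathrm j\langle\eta',x\rangle}-\mathrm e^{\mathrm j\langle\eta,x\rangle}\big)\,\mathrm dV(x).$$
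The last factor is $V$-integrable by (4). By the Riemann-Lebesgue lemma, the expectation in the integrand tends to the indicator of $F$. Hence,
$$\mathbb E\{\Psi(RY+\eta)-\Psi(RY+\eta')\}\longrightarrow\Psi_F(\eta)-\Psi_F(\eta').\tag{11}$$

On the other hand, (7) gives
$$\frac{q_1(RY+\eta)}{q_2(RY+\eta')}\lesssim\frac{\Phi(RY+\eta)}{\Phi(RY+\eta')}\lesssim\frac{q_2(RY+\eta)}{q_1(RY+\eta')}.$$
Choose a sequence $R\to\infty$ along which (6) holds almost everywhere on $K\times F$ for $t=1,2$. The factor $\lambda(Y)$ cancels in the limits of the outer ratios. By (4), the logarithm of the middle ratio is bounded uniformly in $R$ and $Y$. Fatou's lemma, applied in both directions, and (11) now give
$$\frac{q_1^F(\eta)}{q_2^F(\eta')}\lesssim\mathrm e^{-\Psi_F(\eta)+\Psi_F(\eta')}\lesssim\frac{q_2^F(\eta)}{q_1^F(\eta')}$$
for almost every $(\eta,\eta')$. By continuity, this holds everywhere. Setting $\eta'=0$ completes the proof. □

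Call $G$ a *flat* if $G^\perp$ is a sum of components, the empty sum being allowed. By iterating Proposition 3, we find that $(J|_G,\Psi_G)$ is compatible for every nonzero flat $G$.

For any subspace $D$, the seminorms $\|P_Dx\|$ and $\|P_{P_GD}\,x\|$ on $G$ have the same kernel and are therefore equivalent. Lemma 3, applied within the flat $G$, gives
$$\Gamma_D(R;G)\ge(\dim P_GD+\alpha)\log R-\mathcal O(1)\qquad\text{whenever }P_GD\ne\{0\}.\tag{12}$$

### D. Independence of the Components

In (12), each flat contributes $\alpha$ in addition to a dimension. Lemma 4 limits how many such contributions can occur.

**Theorem 2.** *If $(J,\Psi)$ is compatible, then $J$ has finitely many components, and $\mathbb R^n$ is their direct sum.*

*Proof.* Let $E_1,\dots,E_k$ be a spanning family of components of minimal size, and set
$$G_i=\Big(\sum_{l\ne i}E_l\Big)^\perp.$$
These flats are nonzero by minimality. They are also linearly independent. Indeed, if $\sum_ix_i=0$ with $x_i\in G_i$, then each $x_i$ is orthogonal to all of $E_1,\dots,E_k$.

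We first show that the $G_i$ span $\mathbb R^n$. Otherwise, $D=(\sum_iG_i)^\perp$ is nonzero. The integrand that defines $\Gamma_D$ vanishes on every $G_i$, and the sets $G_i\setminus\{0\}$ are disjoint. Thus, Lemma 3 and (12) give
$$\Gamma_{\mathbb R^n}(R)\ge\Gamma_D(R)+\sum_{i=1}^k\Gamma_{\mathbb R^n}(R;G_i)\ge\big(n+(k+1)\alpha\big)\log R-\mathcal O(1).$$
This contradicts Lemma 4.

The spaces $H_i=\bigcap_{l\ne i}G_l^\perp$ therefore form the dual direct decomposition of $\mathbb R^n$. Since $E_i\subset H_i$ and the $E_i$ span, we have $E_i=H_i$.

It remains to exclude other components. Let $E$ be any component, and let $s$ be the number of indices with $P_{G_i}E\ne\{0\}$. Since the $G_i$ span, $\sum_i\dim P_{G_i}E\ge\dim E$. By (12),
$$\Gamma_E(R)\ge(\dim E+s\alpha)\log R-\mathcal O(1).$$
Lemma 4 forces $s=1$. Hence, $E$ is contained in one of the $E_i$, say $E_1$.

If $E\ne E_1$, consider the flat $G=(E+E_2+\dots+E_k)^\perp$. It has dimension $\dim E_1-\dim E>0$ and satisfies $P_GE_1=G$. Since $P_E$ vanishes on $G$,
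$$\Gamma_{E_1}(R)\ge\Gamma_E(R)+\Gamma_{E_1}(R;G)\ge(\dim E_1+2\alpha)\log R-\mathcal O(1).$$
This again contradicts Lemma 4. □

### E. Characterization of the Summands

Two further results complete the main theorem. The first is proved in Appendix C.

**Proposition 4.** *Suppose that $J$ is locally admissible and that its components are mutually orthogonal. Then the density of each $M_E$ has the form (2).*

For the second, call an even function $z$ a *remainder of order $\beta>0$* if $z(0)=0$, $z$ is smooth on a punctured neighborhood of the origin, and
$$|\partial^\nu z(x)|\le C_\nu\|x\|^{\beta-|\nu|}$$
there for every multi-index $\nu$.

**Proposition 5.** *Let $J$ be a strict block, and let $z$ be a remainder of order greater than $\alpha$. Then some symmetric id law has a pdf that is a positive multiple of $1-J+z$ near the origin.*

The proof is given in Appendix D.

*Proof of Theorem 1.* If $J$ is locally admissible, then Proposition 1 and Theorem 2 show that $x\mapsto(P_{E_1}x,\dots,P_{E_k}x)$ is an isomorphism. In these coordinates, $J$ has the form (3) and its components are orthogonal. Proposition 4 shows that the summands are blocks.

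A strict block $J_i$ is smooth away from the origin, because its density $\lambda$ is smooth and homogeneous. Hence, $\mathrm e^{-J_i}-1+J_i$ is a remainder of order $2\alpha$. The product of the laws given by Proposition 5 proves the second claim.

The third claim follows from the first, since products and marginals of id laws are id. □

**Remark 1.** *Every sum of blocks is a locally uniform limit of locally admissible penalties. To see this, average the rotations of $\sigma$ against a smooth, strictly positive approximate identity on the orthogonal group. The resulting densities $\lambda_j$ are geometric means of rotations of $\lambda$. They converge to $\lambda$ in measure on the sphere and are dominated by the arithmetic means, which converge in $L_1$. Thus, $\lambda_j\to\lambda$ in $L_1(S^{d-1})$, and the corresponding strict blocks converge.*

## IV. Consequences for Variational Methods

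### A. Norm Penalties

**Corollary 1.** *A locally admissible norm has the form (3), where each $J_i$ is a norm that is differentiable away from the origin and has a strictly convex unit ball. For a polyhedral norm $J$, admissibility and local admissibility are both equivalent to $J(x)=\|Ax\|_1$ for an invertible matrix $A$.*

*Proof.* For $\alpha=1$, a block is a positive multiple of $\int_{S^{d-1}}|\langle\theta,x\rangle|\lambda(\theta)\,\mathrm d\theta$. This is differentiable at every $x\ne0$ by dominated convergence. By (2), $\lambda\ge c$ on the sphere. The block is therefore a positive multiple of the Euclidean norm plus a seminorm, which gives strict convexity.

A polyhedral block must consequently be one-dimensional. Conversely, $\mathrm e^{-\|Ax\|_1}$ describes a linear image of independent Laplace variables, which is id. □

Thus, a locally admissible norm fails to be differentiable exactly on the union of the subspaces $\{x_i=0\}$. This excludes the nuclear norm on matrices with at least two rows and two columns. Its points of nondifferentiability are the rank-deficient matrices, which form an irreducible variety that is not a subspace.

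### B. Analysis Penalties

The local nature of the argument allows us to drop homogeneity for penalties of the form
$$U(x)=\sum_{i=1}^m\rho_i\big(\|A_ix\|\big).\tag{13}$$
We assume that the matrices $A_i$ have full row rank and that their row spaces are nonzero, pairwise distinct, and together span $\mathbb R^n$. We also assume that the potentials are continuous and have a common order $\alpha\in(0,2)$ at zero. By this we mean that
$$\rho_i(|t|)=c_i|t|^\alpha+z_i(t),\qquad c_i>0,$$
where $z_i$ is a remainder of order greater than $\alpha$. For $\alpha=1$, this covers every potential that is smooth on some interval $[0,\delta)$ with $\rho_i(0)=0<\rho_i'(0)$, such as $\log(1+t)$ or $\min(t,1)$.

**Theorem 3.** *Under these assumptions, $U$ is locally admissible if and only if*
$$\sum_{i=1}^m\operatorname{rank}A_i=n.\tag{14}$$
*When $\rho_i(t)=c_it$, condition (14) is also equivalent to admissibility.*

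*Proof.* Put $J(x)=\sum_ic_i\|A_ix\|^\alpha$ and $d_i=\operatorname{rank}A_i$. Then $J$ is an exponent whose components are the row spaces of the $A_i$.

The Fourier transform of $\mathrm e^{-c_i\|y\|^\alpha}$ on $\mathbb R^{d_i}$ is positive and comparable to $\kappa_{d_i+\alpha}$ [11]. The difference $\mathrm e^{-\rho_i(\|y\|)}-\mathrm e^{-c_i\|y\|^\alpha}$ is a remainder of order greater than $\alpha$. Cut this difference off at a small radius and add it to $\mathrm e^{-c_i\|y\|^\alpha}$. The resulting function $u_i$ equals $\mathrm e^{-\rho_i(\|y\|)}$ near zero. By estimate (20) in Appendix D, its Fourier transform is within a factor of two of that of $\mathrm e^{-c_i\|y\|^\alpha}$.

Let $u(x)=\prod_iu_i(A_ix)$. It is integrable, since $|u|\lesssim\mathrm e^{-J}$. Up to a constant, its Fourier transform is the convolution of the images of the positive measures $\hat u_i(\eta)\,\mathrm d\eta$ under $A_i^T$. Hence, $\hat u\asymp q$. If $U$ is locally admissible, then Proposition 1 and Theorem 2 give (14).

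Conversely, under (14), the vectors $A_ix$ form a coordinate system, and Proposition 5 applies to each factor. Finally, the pdf proportional to $\mathrm e^{-\|y\|}$ on $\mathbb R^d$ has characteristic function $(1+\|\xi\|^2)^{-(d+1)/2}$. It is the law of a Brownian motion at an independent gamma time, and so it is id. □

**Illustration 1.** *Consider $\mathrm{TV}(x)=\sum_{u\sim v}|x_u-x_v|$ on a finite connected simple graph, with one value fixed at zero to make the prior proper. Condition (14) says that the number of edges is one less than the number of vertices. The TV prior is therefore id exactly when the graph is a tree. The same count excludes isotropic TV on an image of at least $2\times2$ pixels. It also excludes the overlapping group lasso, and any $\ell_1$ analysis norm with more than $n$ pairwise nonparallel rows.*

*None of these priors can be made id by a symmetric modification outside a neighborhood of the origin, or by adding a smooth even term to the penalty. Rounding the singularity slightly does not help either. Since id laws are closed under weak convergence, replacing $|t|$ by $\sqrt{t^2+\varepsilon^2}$ in these penalties gives a non-id prior for all sufficiently small $\varepsilon$.*

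These conclusions concern the exact MAP interpretation of a penalty. The same penalty may still define a good estimator under another prior [12].

### C. Role of the Assumptions

Evenness cannot be dropped. Let $v_0,\dots,v_n$ be the vertices of a simplex, with $\sum_iv_i=0$, and let $T_0,\dots,T_n$ be independent standard exponential variables. The id vector $\sum_iT_iv_i$ has a pdf proportional to $\mathrm e^{-J}$, where $J$ is the gauge of the simplex. For $n\ge2$, this penalty is polyhedral and does not split.

It is also not enough to prescribe the first-order behavior at the origin. The function
$$h(t)=(1+t^2)^{-1/2}\big(1+\log(1+t^2)\big)^{-1/3}$$
is an id characteristic function, and so is $\Phi(\xi)=h(\xi_1)h(\xi_2)h(\xi_1+\xi_2)$. We have $h(R)^2\int_{-R}^Rh\sim cR^{-2}$, while $h(R)^3=o(R^{-3})$. Thus, the measures $R^3\Phi(R\xi)\,\mathrm d\xi$ converge away from the origin to $c\,\mathrm dt/t^2$ on the three lines $(t,0)$, $(0,t)$, and $(t,-t)$. The mass of $\Phi$ outside $B(0,R)$ is $\mathcal O(1/R)$. Fourier inversion then gives
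$$p(0)-p(\varepsilon x)\sim c'\varepsilon\,\big(|x_1|+|x_2|+|x_1-x_2|\big)$$
for the corresponding pdf $p$. The TV norm of a triangle can therefore be tangent to an id pdf, although it is not locally admissible.

## V. Conclusion

For even homogeneous penalties of order $0<\alpha<2$, joint infinite divisibility forces a decomposition into disjoint groups of linear coordinates. The restriction comes from the singularity at the origin, and so it complements the restrictions on tails found in [1]. It gives complete criteria for polyhedral norms and for sums of Euclidean seminorms with distinct row spaces.

Two questions about a single block of dimension at least two are not settled here. We have not determined which non-strict blocks are locally admissible, nor which non-Euclidean blocks are admissible on the whole space. Neither question affects the splitting or the criteria of Section IV.

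## Appendix A: Proof of Lemma 2

*1)* For $n$ linearly independent directions, the map from the $n$ radii to the sum of the corresponding vectors is a linear isomorphism. Such tuples of directions have positive mass. Hence, $M_1^{*n}$ dominates a nonzero, bounded, integrable density $h\ge0$. By symmetry, $M_1^{*2n}$ dominates $h*h(-\cdot)$, which is continuous and bounded below on some ball $B(0,2r)$.

By scaling, $M_T^{*2n}$ dominates $cT^{-n-2n\alpha}$ times Lebesgue measure on $B(0,2rT)$. For large $T$, the stable vector with its jumps larger than $T$ removed lies in $B(0,rT)$ with probability at least $1/2$. The analog of (5) at threshold $T$ gives $q\gtrsim T^{-n-2n\alpha}$ on $B(0,rT)$. This proves the lower bound.

Next, $q^0\lesssim\kappa_L\lesssim q^0*\kappa_L$. Together with (5), this gives $q\lesssim q*\kappa_L$.

*2)* For a standard Gaussian vector $Z$,
$$\int\big(1-\mathrm e^{-\|\xi\|^2/(2R^2)}\big)q_2(\xi)\,\mathrm d\xi=1-\mathbb E\{\mathrm e^{-2J(Z/R)}\}\le2R^{-\alpha}\,\mathbb E\{J(Z)\}.$$

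*3)* Denote the left side of (6) by $g_R$. Let $q_{t,R}$ be the pdf obtained by removing the jumps that lie in $RK$. Their rate is $m_R=tR^{-\alpha}M(K)\to0$, so $q_{t,R}\to q_t$ in $L_1$. Keeping only the event that exactly one such jump occurs, we find that
$$g_R(\xi,\eta)\ge g_R^-(\xi,\eta):=t\,\mathrm e^{-m_R}\int_E(\lambda\mathbb 1_K)(\xi-b/R)\,q_{t,R}(b+\eta)\,\mathrm db.$$
By continuity of translations in $L_1$, the function $g_R^-$ converges to $t(\lambda\mathbb 1_K)(\xi)q_t^F(\eta)$ in $L_1(E\times F)$.

If $S$ has pdf $q_t$, then $R^\alpha\mathbb P(S/R\in\cdot)$ converges vaguely to $tM$ away from the origin [10, Corollary 8.9]. Hence,
$$\limsup_R\int_{K\times B}g_R=\limsup_RR^\alpha\,\mathbb P(S\in RK+B)\le tM(K).$$
It follows that
$$\limsup_R\int_{K\times B}(g_R-g_R^-)\le tM(K)\int_{F\setminus B}q_t^F.$$
The integrand on the left is nonnegative, and $B$ can be enlarged arbitrarily. The left side is therefore zero for every $B$. □

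## Appendix B: Proof of Proposition 2

Let $d=\dim E$, and let $\mu$ be the angular part of $M_E$, normalized to be a probability measure. For a unit vector $\theta\in E$, write $\Gamma_\theta$ for the cost of the line through $\theta$, and put
$$\ell(\theta,R)=\log\big(R^{d-1}\mu(B(\theta,1/R))\big).$$

*Step 1: Concentration of $\mu$ lowers the cost of a line.* For $t\ge0$, consider the points $r\theta'$ with $t+1<r\le t+2$ and $\theta'$ a unit vector in $B(\theta,1/R)$. They lie in $B(t\theta,2+t/R)$, and their $M_1$-mass is at least $c(t+2)^{-1-\alpha}\mu(B(\theta,1/R))$. By (10),
$$\Psi(t\theta)\le(1+\alpha)\log(2+t)-\log\mu(B(\theta,1/R))+C\log(4+t/R).$$
Set $t=R|Z|$, with $Z$ a standard Gaussian variable, and average. Uniformly in $\theta$ and $R\ge2$, we obtain
$$\Gamma_\theta(R)\le(d+\alpha)\log R-\ell(\theta,R)+\mathcal O(1).\tag{15}$$
For $d=1$, absolute continuity is automatic and (15) proves the proposition. Assume now that $d\ge2$.

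*Step 2: Most of $\mu$ has polynomially small mass near hyperplanes.* For a Borel set $A$ of unit vectors, define
$$\omega_A(\delta)=\sup_{y\in E,\ \|y\|=1}\mu\{\theta\in A:|\langle\theta,y\rangle|\le\delta\}.$$
Since $\mu$ gives no mass to hyperplanes of $E$, compactness shows that $\omega_A(\delta)\to0$ as $\delta\to0$.

Wherever $|\langle\theta,x\rangle|\ge\delta\|P_Ex\|$, the integrand of $\Gamma_\theta(R)$ dominates that of $\Gamma_E(\delta R)$. By Fubini's theorem and (4), for $0<\delta<1$ and $R\ge2$,
$$\int_A\big[\Gamma_E(\delta R)-\Gamma_\theta(R)\big]_+\mathrm d\mu(\theta)\le\omega_A(\delta)\,\Gamma_E(\delta R)\lesssim\omega_A(\delta)\log R.\tag{16}$$

Choose an integer $N\ge8(d+\alpha)$, and set
$$T_k=2^{N^k},\qquad A_k=\big\{\theta:\ell(\theta,T_k)\le\tfrac12\log T_k\big\}.$$
Take $R=T_{k+1}$ and $\delta=1/T_k$ in (16). For large $k$ and $\theta\notin A_{k+1}$, Lemma 3 and (15) show that the integrand is at least $\frac14\log R$. Hence, uniformly in $A$,
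$$\mu(A\setminus A_{k+1})\lesssim\omega_A(1/T_k).\tag{17}$$
Taking $A$ to be the whole sphere gives $\mu(A_k)\to1$.

A spherical band of half-width $1/T_k$ is covered by $\mathcal O(T_k^{d-2})$ sets of diameter $1/T_k$. Each such set that meets $A_k$ has $\mu$-mass at most $T_k^{3/2-d}$. Therefore, $\omega_{A_k}(1/T_k)\lesssim T_k^{-1/2}$. By (17), the sequence $\mu(A_k\setminus A_{k+1})$ is summable.

It follows that $A=\bigcap_{k\ge k_0}A_k$ has mass arbitrarily close to $1$ when $k_0$ is large. For this set, monotonicity between consecutive scales gives
$$\omega_A(\delta)\lesssim\delta^\gamma,\qquad\gamma=1/(2N).\tag{18}$$

*Step 3: Absolute continuity.* Put $\Delta(\theta,R)=\Gamma_E(R)-\Gamma_\theta(R)\ge0$. By (18),
$$\int_A\Delta(\theta,R)\,\mathrm d\mu(\theta)\lesssim\int\min\big((R\|P_Ex\|)^2,(R\|P_Ex\|)^{-\gamma}\big)\,\mathrm dV(x).$$
Integrate against $\mathrm dR/R$ over $[1,T]$. The right side becomes at most a constant times $\int\min(1,T^2\|x\|^2)\,\mathrm dV$, which is $\mathcal O(\log T)$ by (4). There is consequently a sequence $R_j\to\infty$ along which $\int_A\Delta(\theta,R_j)\,\mathrm d\mu$ is bounded. By Fatou's lemma, $\liminf_R\Delta(\theta,R)<\infty$ for $\mu$-almost every $\theta\in A$. Letting $k_0\to\infty$ extends this to $\mu$-almost every $\theta$.

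We can rewrite (15) as
$$\ell(\theta,R)+\big(\Gamma_E(R)-(d+\alpha)\log R\big)\le\Delta(\theta,R)+\mathcal O(1).\tag{19}$$
The term in parentheses is bounded below by Lemma 3. Thus, the lower derivative of $\mu$ with respect to surface measure is finite $\mu$-almost everywhere. This condition implies absolute continuity [13, Theorem 2.12].

In turn, $\ell(\theta,R)$ has a finite limit for $\mu$-almost every $\theta$. Choose such a $\theta$ with $\liminf_R\Delta(\theta,R)<\infty$. Then (19) gives the stated bound on the cost. □

## Appendix C: Proof of Proposition 4

Let $\Psi$, $g$, and $\chi$ be as in Proposition 1, with $u=\mathrm e^{-J}$. Fix a component $E$ of dimension $d$. Let $\lambda$ be the density of $M_E$, which is homogeneous of degree $-d-\alpha$. Put $F=E^\perp$ and $Q=q^E$. Orthogonality gives $q(\xi+\eta)=Q(\xi)q^F(\eta)$ for $\xi\in E$ and $\eta\in F$. We identify the limit of
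$$u_R(\xi)=\Psi(R\xi)-(d+\alpha)\log R,\qquad\xi\in E.$$

*Step 1: The smoothed characteristic function.* Let $H=\Phi*\hat\chi$. Then $H\asymp\Phi$, and $H=q*\varphi$ with the Schwartz function $\varphi=(2\pi)^n\widehat{\chi g}$. On $E$, we thus have $H=Q*\varphi_1$, where $\varphi_1(b)=\int_Fq^F(\eta)\varphi(b+\eta)\,\mathrm d\eta$ is a Schwartz function.

Apply (6) to $Q$. Since $Q$ is bounded and $\varphi_1$ decays rapidly, we obtain
$$R^{d+\alpha}H(R\,\cdot)\longrightarrow c_0\lambda\quad\text{in }L_{1,\mathrm{loc}}(E\setminus\{0\}),\qquad c_0=\int\varphi_1.$$
The constant $c_0$ is positive because $H\gtrsim Q$ on $E$.

*Step 2: The effect of smoothing.* Let $\mathcal B$ be the uniform closure of the real-valued Fourier transforms of finite complex measures on $E$. It is a Banach algebra with unit, and so it is stable under composition with continuous functions. For each $b\in\mathcal B$, the dilates $b(R\,\cdot)$ converge weak-$*$ in $L_\infty$ to a constant. For the transform of a measure, this follows from the Riemann-Lebesgue lemma, and the general case follows by approximation.

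By (4), the function $\xi\mapsto\Psi(\xi)-\Psi(\xi-\eta)$ belongs to $\mathcal B$. It depends continuously on $\eta\in\mathbb R^n$, and its norm is $\mathcal O(\log(2+\|\eta\|))$. Therefore,
$$\frac{H(\xi)}{\Phi(\xi)}=\int\hat\chi(\eta)\,\mathrm e^{\Psi(\xi)-\Psi(\xi-\eta)}\,\mathrm d\eta$$
belongs to $\mathcal B$. It is bounded away from zero, so $b=\log(H/\Phi)$ belongs to $\mathcal B$ as well. We have
$$u_R=v_R+b(R\,\cdot),\qquad v_R=-\log\big(R^{d+\alpha}H(R\,\cdot)\big).$$

*Step 3: Uniform integrability.* By (9), the functions $h_R=\min(1,\|\xi\|^2)\,\mathrm e^{-u_R}$ are bounded in $L_1(E)$. Hence, $\log^+h_R$ is bounded in $L_2$. Since
$$(u_R)_-\le2\log^+(1/\|\xi\|)+\log^+h_R,$$
the negative parts of $u_R$ are uniformly integrable with respect to $\kappa_{d+1}(\xi)\,\mathrm d\xi$.

By Proposition 2, the Gaussian averages of $u_{R_j}$ are bounded above. Step 1 and Fatou's lemma then show that $(-\log\lambda)_+$ has a finite Gaussian average. Since $\lambda$ is integrable on the sphere, so is $\log\lambda$.

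The one-jump term in (5), applied to $Q$, shows that $\Phi(\xi)$ is at least a constant times the average of $\lambda$ over $B(\xi,r)\cap E$. This holds for some fixed $r\in(0,1)$ and all $\xi\in E$ with $\|\xi\|\ge2$. By Jensen's inequality and homogeneity, $u_R(\xi)$ is at most a constant plus the average of $|\log\lambda|$ over $B(\xi,r/R)\cap E$. This bound also holds for $\|\xi\|<2/R$, where $u_R\le\mathcal O(1)$. These averages converge in $L_1(\kappa_{d+1}\mathrm d\xi)$, so the positive parts of $u_R$ are uniformly integrable too.

The same holds for $v_R$, since $b$ is bounded. Vitali's theorem and Steps 1 and 2 now give $u_R\to-\log\lambda+\text{const}$ as tempered distributions on $E$.

*Step 4: The representation.* By (1), the Fourier transform of $u_R$ is a nonpositive measure away from the origin. The Fourier transform of $\log\lambda$ is therefore a nonnegative measure there. It is even and homogeneous of degree $-d$, because dilation changes $\log\lambda$ only by a constant. In polar coordinates, it thus equals $(2\pi)^d\,\mathrm d\sigma(\theta)\,\mathrm dr/r$ for a finite even measure $\sigma\ge0$.

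The identity
$$\log|s|=\int_0^\infty\big(\mathbb 1_{r<1}-\cos rs\big)\frac{\mathrm dr}r+\text{const}$$
shows that the Fourier transform of $\log\lambda(\xi)+\int\log|\langle\theta,\xi\rangle|\,\mathrm d\sigma(\theta)$ is supported at the origin. This function is therefore a polynomial. Dilation by $t$ changes it by $(\sigma(S^{d-1})-d-\alpha)\log t$. Hence, it is constant and $\sigma$ has mass $d+\alpha$, which proves (2). □

## Appendix D: Proof of Proposition 5

Let $\chi$ now be an even smooth cutoff on $\mathbb R^d$, with $0\le\chi\le1$ and $\chi=1$ near zero.

*Step 1: Two Fourier estimates.* Let $z$ be any remainder of order greater than $\alpha$. It has order $\alpha+2\gamma$ for some $0<\gamma<1$. For small $\varepsilon$, the function $z_\varepsilon=\chi(\cdot/\varepsilon)z$ satisfies
$$|\partial^\nu\hat z_\varepsilon|\le C_\nu\,\varepsilon^\gamma\,\kappa_{d+\alpha+\gamma+|\nu|}.\tag{20}$$
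Indeed, in a smooth dyadic decomposition, the piece at radius $s\lesssim\varepsilon$ contributes $\mathcal O\big(s^{d+\alpha+2\gamma+|\nu|}(1+s\|\xi\|)^{-N}\big)$ for every $N$. We bound one factor $s^\gamma$ by $C\varepsilon^\gamma$ and sum over $s$.

Next, put $W(x)=\|x\|^{\gamma-d}(1+\|x\|)^{-3-\gamma}$. We have $W*W\lesssim W$. The functions bounded by a multiple of $W$ therefore form a convolution Banach algebra $\mathcal A$, with norm proportional to $\operatorname{ess\,sup}|k|/W$. The standard kernel estimate for symbols [14, Chapter VI, §4] shows that, if $|\partial^\nu\hat k|\le C_\nu\,\delta\,\kappa_{\gamma+|\nu|}$ for all $\nu$, then $\|k\|_{\mathcal A}\lesssim\delta$.

*Step 2: An id law with the correct leading term.* Let $v$ be the density of $\mathrm d\sigma(\theta)\,\mathrm dr/r$. It is positive, homogeneous of degree $-d$, and smooth away from zero. Let $\Psi_0$ be the exponent with Lévy density $\chi v$.

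The gradient $\nabla\Psi_0$ is the sine transform of $x\chi(x)v(x)$. Away from zero, the sine transform of $xv(x)$ is $-\nabla\log\lambda$. The transform of $x(1-\chi(x))v(x)$ decays rapidly at infinity, together with all its derivatives. Since $\Psi_0+\log\lambda$ is even, it differs from a single constant by a function with the same rapid decay. In particular,
$$|\partial^\nu\mathrm e^{\Psi_0(\xi)}|\lesssim(1+\|\xi\|)^{d+\alpha-|\nu|}.\tag{21}$$

Let $\tau(x)=(1+\|x\|^2)^{-(d+3)/2}$, which belongs to $\mathcal A$. Let $h$ be the symmetric id pdf with Lévy density $\chi v+\tau$, so that
$$\hat h=\exp\big(-\Psi_0+\hat\tau-\hat\tau(0)\big).$$
Since $\hat\tau$ decays rapidly, so does $\hat h-c_1\lambda$ for some $c_1>0$. Thus, $\int(1-\cos\langle\xi,x\rangle)(\hat h-c_1\lambda)\,\mathrm d\xi$ is a smooth even function of $x$ that vanishes at zero. Fourier inversion gives
$$h=h(0)\,(1-tJ+z_0),$$
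where $t>0$ and $z_0$ is a remainder of order $2$.

*Step 3: Exact agreement near the origin.* The function
$$\tilde z(x)=h(0)\big(z(t^{1/\alpha}x)-z_0(x)\big)$$
is a remainder of order greater than $\alpha$. Use it in Step 1. Near zero, $h+\tilde z_\varepsilon$ equals $h(0)(1-J+z)(t^{1/\alpha}x)$. Its Fourier transform is $\hat h\,(1+\hat k_\varepsilon)$, where
$$\hat k_\varepsilon=\widehat{\tilde z_\varepsilon}\;\mathrm e^{\Psi_0}\,\mathrm e^{\hat\tau(0)-\hat\tau}.$$
By (20), (21), and $\tau\in\mathcal A$, we have $\|k_\varepsilon\|_{\mathcal A}\lesssim\varepsilon^\gamma$. For small $\varepsilon$, the logarithmic series gives $1+\hat k_\varepsilon=\exp(\hat l_\varepsilon)$, where $l_\varepsilon$ is real and even and $|l_\varepsilon|\lesssim\varepsilon^\gamma W$.

Since $\chi v+\tau\gtrsim W$, the function $\chi v+\tau+l_\varepsilon$ is nonnegative for small $\varepsilon$. Hence, $h+\tilde z_\varepsilon$ is a positive multiple of the id pdf with this Lévy density. A dilation removes the factor $t^{1/\alpha}$. □
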